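# High Dimensional Quadratic Classification under Label Shift: Minimax Error, Phase Transition and Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error formula for one classifier cannot tell whether an effect of class imbalance belongs to the method or to the problem. We determine the exact asymptotic minimax error, over all classifiers, for two Gaussian classes with unknown means and unknown, unequal covariance matrices. When separation is measured by the symmetrized Kullback–Leibler divergence, the answer has a closed form, with a phase transition where the minority sample size crosses the dimension. In the proportional regime we also find the minimax error for every limiting spectrum of the covariance difference at the critical scale, and we attain it adaptively. Majority points alone can move this error from the level of guessing to zero. Finally, when the separation survives added noise, regularized quadratic discriminant analysis yields a minimax rule, including in an overparametrized range.

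## 1 Introduction

A classifier is often trained on a sample in which one class is rare, and then used on a population with other class proportions. One has to decide whether to keep the surplus majority points, and whether more of them are worth collecting. Cheng et al. (2022) studied this for Fisher's linear discriminant analysis (LDA), with dimension $p$ proportional to the class sizes $n_0\le n_1$. They found that the error can rise or fall with $n_1/n_0$, according to the value of $p/n_0$, and that strong regularization removes this transition.

Their formulas concern a particular rule, so they do not say what the data allow. Their model also has a common covariance matrix, so the majority sample reveals the shape of the minority class. We remove both restrictions.

**Our contributions.** We prove three exact minimax theorems. Each lower bound holds for all classifiers, and each is attained in polynomial time. For balanced test data, the results are as follows.

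- Suppose the symmetrized Kullback–Leibler divergence between the classes is at least $\Delta^2$. If $p-n_0\to\infty$, no classifier beats guessing in the worst case, whatever $\Delta$ and $n_1$ are. If $n_0-p\to\infty$ and $n_0=o(p^2)$, the minimax error is
$$\Phi\left(-\frac{\Delta^2}{p\sqrt{2/(n_0-p)+2/(n_1-p)}}\right)+o(1).$$
- Suppose the limiting spectrum of the covariance difference is specified. Then the minimax error is determined by an explicit Hardy space norm. As $n_1/n_0$ grows it can pass through three phases: guessing, partial classification and perfect classification.
- Suppose the divergence is measured after adding noise of variance $\lambda$ to classes with covariance at most $I$. Then the first formula holds with $p$ replaced by $p/(1+\lambda)^2$, in the proportional regime with $\lim p/n_0<1+\lambda$.

**Related work.** For a common covariance, error formulas and optimal shrinkage are studied by Dobriban and Wager (2018) and Lolas (2020). For unequal covariances, the closest work is Yang and Cheng (2018). They introduced the rescaled quadratic discriminant analysis (QDA) score that we use, and computed its error for bounded spectra and $\lim p/n_\ell\in(0,1)$. They also identified a hard case, at divergence of order $\sqrt p$, in which it stays away from the Bayes error.

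Elkhalil et al. (2020) analyzed regularized QDA at this scale. Bejaoui et al. (2020) adapted it to imbalanced data through class-specific regularization and a tuned threshold, an idea we use in Section 4. Liao and Couillet (2019) discuss the gap between the separation that such algorithms need and the separation that suffices when the parameters are known. Cai and Zhang (2021) proved lower bounds on the order of the excess risk, and nearly optimal rates under sparsity. To our knowledge, no lower bound matching the error formulas for unequal covariances was known.

Our lower bounds use priors of Kiefer and Schwartz (1965), which were designed to prove admissibility in fixed dimension; see also Nishida (1993). We show that, with growing rank and suitable weights and truncation, they are asymptotically least favorable. The pooled matrices in Section 3.2 follow Friedman (1989). The related problem of testing for a spike is treated by Johnstone and Onatski (2020).

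Section 2 sets up the problem. Sections 3 and 4 state the results, Section 5 proves the first theorem, and Section 6 discusses what remains open. The other proofs are in the appendices.

**Notation:** Limits are as $p\to\infty$. We write $\|v\|_A^2=v^\top Av$, and $\|A\|$, $\|A\|_F$ for the operator and Frobenius norms. $\Phi$ is the standard normal distribution function, $\mathcal W_p(N,\Sigma)$ is the Wishart law, and $\Rightarrow$ is convergence in law. "With high probability" means with probability tending to one. Constants $c,C>0$ may change between lines.

## 2 Binary Classification using Quadratic Scores

A *problem* is a tuple $\vartheta=(\mu_0,\mu_1,\Sigma_0,\Sigma_1)$ with $\Sigma_\ell\succ0$. Put $d=\mu_0-\mu_1$ and $\Omega_\ell=\Sigma_\ell^{-1}$. A classifier $f$ is any measurable, possibly randomized, function of the training data and the test point $x$. For fixed, known test priors $\pi_0,\pi_1>0$, its error is
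$$\mathcal R(f,\vartheta)=\pi_0\,\mathbb P(f=1\mid y=0)+\pi_1\,\mathbb P(f=0\mid y=1),\tag{1}$$
where the probabilities include the training data. Our answers are expressed through
$$\mathcal E(D)=\inf_t\{\pi_0\Phi(t-D)+\pi_1\Phi(-t)\}.$$
This function decreases continuously from $\mathcal E(0)=\min(\pi_0,\pi_1)$ to $\mathcal E(\infty)=0$. It equals $\Phi(-D/2)$ when $\pi_0=\pi_1$.

The sum of the two Kullback–Leibler divergences between the classes is
$$J(\vartheta)=\tfrac12\operatorname{tr}[(\Omega_1-\Omega_0)(\Sigma_0-\Sigma_1)]+\tfrac12\,d^\top(\Omega_0+\Omega_1)d.$$
When $\Sigma_0=\Sigma_1$, this is the signal-to-noise ratio of Cheng et al. (2022).

All our classifiers have the following form. Set aside $h$ training points from each class. From the rest, compute the means $\hat\mu_\ell$, the scatter matrices $S_\ell=\sum_i(x_i^\ell-\hat\mu_\ell)(x_i^\ell-\hat\mu_\ell)^\top$, and a finite list of real scores $g(x)$. In formulas for scores, $n_\ell$ counts the remaining points. The *calibrated classifier* predicts $0$ when $g(x)>t$. Here $g$ and $t\in[-\infty,\infty]$ minimize the empirical version of (1) on the points set aside.

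## 3 Phase Transition of the Minimax Error under Label Shift

### 3.1 Error Analysis over All Classifiers

**Assumption 1.** *In training and in testing, $x\mid(y=\ell)\sim\mathcal N(\mu_\ell,\Sigma_\ell)$. There are $n_\ell$ training points from class $\ell$, with $n_0\le n_1$ and $n=n_0+n_1$. All points are independent.*

For $0\le t<n_0$ define
$$\sigma(t)=t\sqrt{\frac12\Big(\frac1{n_0-t}+\frac1{n_1-t}\Big)}.$$
Let $\hat v_\ell$ minimize $v^\top S_\ell v/v^\top S_{1-\ell}v$. We use the three scores
$$Q(x)=\frac{n_1-p}2\|x-\hat\mu_1\|^2_{S_1^{-1}}-\frac{n_0-p}2\|x-\hat\mu_0\|^2_{S_0^{-1}},\qquad-|\hat v_0^\top(x-\hat\mu_0)|,\qquad|\hat v_1^\top(x-\hat\mu_1)|.\tag{2}$$
The last two are needed only when one direction carries a fixed fraction of $J$.

**Theorem 2.** *Under Assumption 1, let $\Delta=\Delta_p>0$ be any sequence and let $\mathcal R^*=\inf_f\sup_{J(\vartheta)\ge\Delta^2}\mathcal R(f,\vartheta)$.*

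*(i) If $p-n_0\to\infty$, then $\mathcal R^*\to\min(\pi_0,\pi_1)$.*

*(ii) If $n_0-p\to\infty$ and $n_0=o(p^2)$, then*
$$\mathcal R^*=\mathcal E\big(\Delta^2/\sigma(p)\big)+o(1).$$
*The calibrated classifier with the scores (2) and $h=\lceil\sqrt{n_0-p}\,\rceil$ attains this value without knowing $\Delta$.*

The proof is in Section 5. There is no condition on $n_1/n_0$, on the means or on the spectra.

The effective size of class $\ell$ is thus $n_\ell-p$. Compared with downsampling to $n_1=n_0$, keeping all the data multiplies the argument of $\mathcal E$ by
$$\sqrt{2(n_1-p)/(n_0+n_1-2p)}\in[1,\sqrt2).$$
An unlimited majority sample is worth as much as a balanced sample with $2n_0-p$ points per class.

### 3.2 Phase Transition in the Class Ratio

Theorem 2 guards against the worst spectrum with a given divergence. We now resolve the dependence on the spectrum in the *proportional regime*, where $p/n_\ell\to\gamma_\ell\in(0,\infty)$. Put
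$$\gamma=\frac{\gamma_0\gamma_1}{\gamma_0+\gamma_1}=\lim\frac pn,\qquad\alpha=\frac{\gamma}{\gamma_0}=\lim\frac{n_0}n.$$
A sequence of problems has *profile* $\psi:(0,1)\to\mathbb R$ if, for every $s\in(0,1)$,
$$\psi_p(s):=\frac1{\sqrt p}\operatorname{tr}\big[(\Sigma_0-\Sigma_1)(s\Sigma_0+(1-s)\Sigma_1)^{-1}\big]\to\psi(s).$$
The means are unrestricted. A profile depends only on the eigenvalues of $\Omega_1\Sigma_0$, and it is analytic (Appendix B). For $\gamma<1$ define
$$D(\psi)^2=\frac{1-\gamma}2\sum_{j\ge0}\rho^{2j}\Big(\frac{\psi^{(j)}(\alpha)}{j!}\Big)^2\in[0,\infty],\qquad\rho^2=\frac{1-\gamma}{\gamma_0+\gamma_1}.\tag{3}$$
The sum is the squared Hardy norm of $\psi$ on the disc with center $\alpha$ and radius $\rho$. For $\gamma>1$ set $D(\psi)=0$.

For rational $s\in(0,1)$ with $ps<n_0$ and $p(1-s)<n_1$, let
$$q_s(x)=\|x-\hat\mu_0\|^2_{G_s},\qquad G_s=\Big(\frac{sS_0}{n_0-ps}+\frac{(1-s)S_1}{n_1-p(1-s)}\Big)^{-1}.$$
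Fix an enumeration of the finite rational linear combinations of the $q_s$. Our list consists of its first $p$ members and the LDA score $(\hat\mu_0-\hat\mu_1)^\top(S_0+S_1)^{-1}x$. Undefined scores are set to zero. Let $\hat f$ be the calibrated classifier with $h=\lceil\sqrt p\,\rceil$.

**Theorem 3.** *Under Assumption 1, consider the proportional regime with $\gamma\ne1$, and let $\psi$ be a profile.*

*(i) Every sequence of problems with profile $\psi$ satisfies $\limsup\mathcal R(\hat f,\vartheta_p)\le\mathcal E(D(\psi))$.*

*(ii) For every sequence of classifiers $f_p$, which may depend on $\psi$, some sequence of problems with profile $\psi$ satisfies $\liminf\mathcal R(f_p,\vartheta_p)\ge\mathcal E(D(\psi))$.*

The proof is in Appendix B.

For an example, let the minority variance be $\theta$ times the majority variance in $\lfloor b\sqrt p\rfloor$ unknown directions, and equal to it in the others. Then $\psi(s)=b(\theta-1)/(1+s(\theta-1))$. For $\gamma<1$, summing (3) gives
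$$D^2=\frac{b^2(\theta-1)^2(\gamma_0+\gamma_1-\gamma_0\gamma_1)}{2\,[\gamma_0+\gamma_1\theta^2-(\theta-1)^2]}$$
if the denominator is positive, and $D=\infty$ otherwise. The denominator vanishes at the outlier threshold for spiked Fisher matrices (Wang and Yao, 2017). Take $\gamma_0=5$ and $\theta=6$, and let $R=\lim n_1/n_0$.

- **Phase I** ($R<4$). The minimax error is that of guessing.
- **Phase II** ($4<R<9$). It is $\mathcal E(D)$ with $D^2=25b^2(R-4)/(8(9-R))$, which strictly decreases in $R$.
- **Phase III** ($R\ge9$). It is zero.

Here downsampling turns a problem that can be solved perfectly into one whose minimax error is that of guessing.

## 4 Regularization Impact on the Minimax Error

### 4.1 Error Analysis of Regularized QDA

The impossibility in Theorem 2(i) comes from directions of very small variance. To discount them, fix $\lambda>0$ and let
$$J_\lambda(\vartheta)=J(\mu_0,\mu_1,\Sigma_0+\lambda I,\Sigma_1+\lambda I).$$
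We normalize the scale by requiring $\Sigma_\ell\preceq I$. The list now consists of $(\hat\mu_0-\hat\mu_1)^\top x$ and, for integers $1\le j_\ell\le n_\ell$, the scores
$$Q_{j_0,j_1}(x)=\tfrac12\|x-\hat\mu_1\|^2_{(S_1/j_1+\lambda I)^{-1}}-\tfrac12\|x-\hat\mu_0\|^2_{(S_0/j_0+\lambda I)^{-1}}.$$

**Theorem 4.** *Under Assumption 1, consider the proportional regime with $\gamma_0<1+\lambda$, and put $p_\lambda=p/(1+\lambda)^2$. For any sequence $\Delta=\Delta_p>0$,*
$$\inf_f\ \sup_{\Sigma_0,\Sigma_1\preceq I,\ J_\lambda(\vartheta)\ge\Delta^2}\mathcal R(f,\vartheta)=\mathcal E\big(\Delta^2/\sigma(p_\lambda)\big)+o(1).$$
*The calibrated classifier with the list above and $h=\lceil\sqrt p\,\rceil$ attains this value.*

The proof is in Appendix C.

### 4.2 Phase Transition with Regularization

The only change from Theorem 2(ii) is that $p_\lambda$ replaces $p$. The limiting formula is smooth throughout $\gamma_0<1+\lambda$. In particular, there is no transition at $n_0=p$, and for $\lambda>1$ the theorem includes cases with $p>n$. The gain from keeping all majority points is again a factor below $\sqrt2$.

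## 5 Proof of Theorem 2

### 5.1 Preparatory Lemmas

**Lemma 5** (Standard facts).

*(a) Let $S\sim\mathcal W_p(N,\Sigma)$ with $N\ge p$, and let $v\ne0$ be independent of $S$. Then $\|v\|^2_{\Sigma^{-1}}/\|v\|^2_{S^{-1}}$ is $\chi^2_{N-p+1}$ and independent of $v$.*

*(b) Let $S\sim\mathcal W_p(N,I)$ with $N\ge p\ge2$. Then*
$$\mathbb P\big(\lambda_{\min}(S)\le\epsilon^2(N-p+1)^2/N\big)\le(3\epsilon)^{N-p+1},$$
*and $\|S\|\le5N$ with high probability.*

*(c) For a standard Gaussian vector $z$,*
$$\mathbb P(|z^\top Az-\operatorname{tr}A|>t)\le2\exp\big(-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).$$
*For a standard Gaussian $N\times r$ matrix $Z$ with $r=o(N)$, we have $\|Z^\top AZ-(\operatorname{tr}A)I\|=o_P(N\|A\|)$.*

*(d) If $A$ is symmetric, $\|A\|=O(1)$ and $\operatorname{tr}A^2/p\to v$, then $(z^\top Az-\operatorname{tr}A)/\sqrt p\Rightarrow\mathcal N(0,2v)$.*

Part (a) is Theorem 3.2.12 of Muirhead (1982). Part (b) follows from Appendix A of Halko et al. (2011) and Gaussian concentration. Part (c) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), followed by a union bound over a net. Part (d) is Lyapunov's theorem.

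**Lemma 6** (Calibration). *For a list of $L$ scores, the error of the calibrated classifier is at most the expected conditional error of the best pair $(g,t)$, plus $C\sqrt{\ln(2L)/h}$. The conditioning is on the points used to build the scores.*

*Proof.* Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each score and each class, and take a union bound. ∎

In all our uses this remainder vanishes, and removing $h$ points changes $\sigma$ by a factor $1+o(1)$. It therefore suffices to exhibit one good score and threshold, which may depend on $\vartheta$. We also pass freely to subsequences.

**Lemma 7** (Change of prior). *Let $\Pi,\Pi_0,\Pi_1$ be priors with $\mathrm{TV}(\Pi,\Pi_y)\to0$. Let $\mathbb M_y$ be the joint law of the training data and a class $y$ test point when $\vartheta\sim\Pi_y$. Let $f^*$ predict $0$ when $\pi_0\,d\mathbb M_0>\pi_1\,d\mathbb M_1$. Then*
$$\inf_f\int\mathcal R(f,\vartheta)\,d\Pi\ge\int\mathcal R(f^*,\vartheta)\,d\Pi-o(1).$$

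*Proof.* Uniformly in $f$, the integral equals $\pi_0\mathbb M_0(f=1)+\pi_1\mathbb M_1(f=0)+o(1)$, and $f^*$ minimizes this sum. ∎

In the setting of Theorem 2(ii), write $k_\ell=n_\ell-p$ and $\sigma=\sigma(p)$. Then
$$\sigma\asymp p/\sqrt{k_0},\qquad\sigma=o(p),\qquad1+p/k_0=o(\sigma).\tag{4}$$
Let $\theta_i$ be the eigenvalues of $\Omega_1\Sigma_0$, and put $\Theta=\max_i\max(\theta_i,1/\theta_i)$. Put $B_\ell=\|x-\mu_\ell\|^2_{\Omega_\ell}$ and $m_y=\frac12\mathbb E[B_1-B_0\mid y]$. Then
$$p+2m_0=\sum_i\theta_i+\|d\|^2_{\Omega_1},\qquad p-2m_1=\sum_i\theta_i^{-1}+\|d\|^2_{\Omega_0},\qquad m_0-m_1=J.\tag{5}$$

**Lemma 8** (Law of the score). *Let the test point have class $y$.*

*(a) If $J=O(\sigma)$ and $\Theta=o(\sigma)$, then $(Q-m_y)/\sigma\Rightarrow\mathcal N(0,1)$.*

*(b) If $J/\sigma\to\infty$ and $\Theta=o(J)$, then $Q-m_y=o_P(J)$.*

*The same holds when the means are zero and each $\hat\mu_\ell$ is replaced by $0$.*

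*Proof.* Put $A_\ell=\|x-\hat\mu_\ell\|^2_{\Omega_\ell}$. By Lemma 5(a),
$$Q=\tfrac12(A_1F_1-A_0F_0),\qquad F_\ell=k_\ell/\chi^2_{k_\ell},$$
where $F_0$, $F_1$ and $(A_0,A_1)$ are independent. With known means, $A_\ell=B_\ell$ and the chi-square has $k_\ell+1$ degrees of freedom. In both cases $\sqrt{k_\ell/2}\,(F_\ell-1)\Rightarrow\mathcal N(0,1)$.

The first two quantities in (5) are positive. Their sum is $2p+2J$ and their product is at least $p^2$. Hence $|m_y|=O(J+\sqrt{pJ})$ and $B_\ell=O_P(p+J)$. Expanding the square gives $A_\ell=B_\ell+O_P(1+\sqrt{J/p})$. For $y=0$,
$$\operatorname{Var}(B_1-B_0)=2\sum_i(\theta_i-1)^2+4d^\top\Omega_1\Sigma_0\Omega_1d\le8\Theta J,\tag{6}$$
because $2J\ge\sum_i(\theta_i-1)^2/\theta_i+\|d\|^2_{\Omega_1}$. The same bound holds for $y=1$. Thus
$$Q-m_y=\tfrac12[A_1(F_1-1)-A_0(F_0-1)]+O_P(1+\sqrt{\Theta J}).$$
In case (a), the remainder is $o_P(\sigma)$. Also $A_\ell/p\to1$ in probability, since $B_y\sim\chi^2_p$ and $B_1-B_0=o_P(p)$. This proves (a). In case (b), the bracket is $O_P((p+J)/\sqrt{k_0})=o_P(J)$, and so is the remainder. ∎

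### 5.2 Proof of Theorem 2

**• Case 1: $j=p-n_0\to\infty$.** Let class 1 be $\mathcal N(0,I)$. Let class 0 be $\mathcal N(0,I-vv^\top)$, with $v$ uniform on the sphere. Given the training data, $v$ is uniform on the sphere of the $j$-dimensional orthogonal complement of the minority points.

Under either class, the test point is standard Gaussian on the span of those points. Its component in the complement is independent and spherically symmetric. The squared norm of this component is $\chi^2_{j-1}$ for class 0 and $\chi^2_j$ for class 1. The total variation distance between these laws tends to zero, so the Bayes risk tends to $\min(\pi_0,\pi_1)$.

Now replace every point $x$ by $\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,z$, with fresh standard Gaussian noise $z$. This cannot reduce the Bayes risk. It produces nonsingular problems with $J=(\epsilon+1/\epsilon-2)/2$, which exceeds $\Delta^2$ for small $\epsilon$. A constant classifier gives the matching upper bound.

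**• Case 2: $n_0-p\to\infty$ and $n_0=o(p^2)$.**

**Upper bound.** It suffices to show $\mathcal R\le\mathcal E(J/\sigma)+o(1)$ along any sequence of problems. Assume $J/\sigma\to D\in[0,\infty]$. If $D=0$, use a constant rule. If $D>0$ and $\Theta=o(J)$, use Lemma 8 and $m_0-m_1=J$.

It remains to treat $\Theta\ge c\sigma$. Suppose $\Theta=\max_i1/\theta_i$; the other case is symmetric. After an affine change of variables, $\Sigma_0=I$ and $\Sigma_1$ is diagonal with first entry $\Theta$. Let $v$ be the first column of $S_0^{-1}$. Then $v^\top S_0v=v_1=1/\chi^2_{k_0}$ and $v^\top S_1v\ge\chi^2_{n_1-1}\Theta v_1^2$. So, with high probability,
$$\frac{\hat v_0^\top S_1\hat v_0}{\hat v_0^\top S_0\hat v_0}\ge\frac{\Theta n_1}{2k_0}.$$
By Lemma 5(b), $S_1\preceq5n_1\Sigma_1$ and $S_0\succeq c(k_0^2/n_0)I$ with high probability. Therefore, by (4),
$$\frac{\hat v_0^\top\Sigma_1\hat v_0}{\hat v_0^\top\Sigma_0\hat v_0}\ge\frac{c\,\Theta k_0}{n_0}=\frac{c\,\Theta}{1+p/k_0}\to\infty.$$
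Given $S_0$ and $S_1$, the variable $\hat v_0^\top(x-\hat\mu_0)$ is Gaussian. It is centered for class 0, and its variance for class 1 is larger by a diverging factor. A threshold on its absolute value therefore has vanishing error.

**The prior.** Assume that $\Delta^2/\sigma$ has a finite limit, since otherwise there is nothing to prove. Fix a larger number $D$. Put $\beta=D/\sigma$ and $r_\ell=\lfloor\beta n_\ell\rfloor$. By (4), $r_\ell\to\infty$ and $r_\ell=o(k_\ell)$.

Under $\Pi$, the means are zero and $\Omega_\ell=I+\eta_\ell\eta_\ell^\top$. The matrices $\eta_\ell\in\mathbb R^{p\times r_\ell}$ are independent, with densities proportional to $\det\Omega_\ell^{-n_\ell/2}$. Let $\Pi_y$ be $\Pi$ reweighted by $\det\Omega_y^{-1/2}$.

Dropping the class index, this matrix $t$ law has the representation $\eta=ZW^{-1/2}$. Here $Z$ is a standard Gaussian $p\times r$ matrix and $W\sim\mathcal W_r(k,I)$ is independent of it. Thus $\det\Sigma=\det W/\det(W+Z^\top Z)$ is Wilks' statistic, a product of independent $\mathrm{Beta}((k-i+1)/2,p/2)$ variables for $1\le i\le r$. By Hölder's inequality,
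$$\frac{\mathbb E\det\Sigma}{(\mathbb E\det\Sigma^{1/2})^2}\le\frac{\mathbb E\det\Sigma^2}{(\mathbb E\det\Sigma)^2}=\prod_{i=1}^r\Big(1+\frac{2p}{(k-i+1)(k+p-i+3)}\Big)=1+O(\beta p/k)\to1.$$
The left side is one plus the chi-square divergence of $\Pi_y$ from $\Pi$. So Lemma 7 applies.

**Concentration under the prior.** Since $\Sigma_\ell\preceq I$, we have
$$\Theta\le\max_\ell\|\Omega_\ell\|=O_P(1+p/k_0)=o_P(\sigma).$$
The matrix $I-\Sigma_\ell=Z(W+Z^\top Z)^{-1}Z^\top$ is a $p\times p$ block of a uniform rank $r_\ell$ projection in $\mathbb R^{n_\ell}$. The diagonal entries of this projection are exchangeable with constant sum, so they are negatively correlated. Each has variance at most $2r_\ell/n_\ell^2$. Hence
$$\operatorname{tr}\Sigma_\ell=p(1-r_\ell/n_\ell)+O_P(1).$$

Given $\Sigma_1$ and the matrix $W$ of class 0, the variable $\operatorname{tr}\Omega_0\Sigma_1$ has mean $(1+\operatorname{tr}W^{-1})\operatorname{tr}\Sigma_1$ and variance at most $2p\operatorname{tr}W^{-2}$. We have $\mathbb E\operatorname{tr}W^{-1}=r_0/(k_0-r_0-1)$. Lemma 5(b) and the Gaussian Poincaré inequality give
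$$\mathbb E\operatorname{tr}W^{-2}=O(r_0/k_0^2),\qquad\operatorname{Var}(\operatorname{tr}W^{-1})\le4\,\mathbb E\operatorname{tr}W^{-3}=O(r_0/k_0^3).$$
Using $|r_0/n_0-r_1/n_1|\le1/p$, we obtain
$$\operatorname{tr}\Omega_0\Sigma_1=p\,\frac{(k_0-1)(1-r_0/n_0)}{k_0-r_0-1}+o_P(\sigma)=p+\frac{\beta p^2}{k_0}+o_P(\sigma).$$
The same holds with the classes exchanged. By (5), each $m_y$ is within $o_P(\sigma)$ of a constant of size $O(\sigma)$, and $J=\beta\sigma^2+o_P(\sigma)$. Thus $J/\sigma\to D$ in probability, and $\Pi(J\ge\Delta^2)\to1$.

**The likelihood ratio.** Let $S_\ell$ now be uncentered, and let $S_\ell^y=S_\ell+\mathbf 1_{\{\ell=y\}}xx^\top$. Under $\Pi_y$, the determinants in the prior cancel those in the likelihood. The remaining integral over $\eta_0,\eta_1$ is Gaussian, so
$$d\mathbb M_y\propto\exp\Big(-\tfrac12\operatorname{tr}(S_0+S_1+xx^\top)\Big)\prod_\ell\det(S_\ell^y)^{-r_\ell/2}.$$
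Put $U_\ell=k_\ell\,x^\top S_\ell^{-1}x-p$. Then
$$\ln\frac{d\mathbb M_0}{d\mathbb M_1}=\mathrm{const}+\frac{r_1}2\ln\Big(1+\frac{U_1}{n_1}\Big)-\frac{r_0}2\ln\Big(1+\frac{U_0}{n_0}\Big).$$
Here $U_\ell=B_\ell F_\ell-p=O_P(\sqrt p+\sigma)$, by (6) and $m_y=O_P(\sigma)$. Therefore
$$r_\ell\ln\Big(1+\frac{U_\ell}{n_\ell}\Big)=\beta U_\ell+O_P\Big(\frac{\sqrt p+\sigma}p+\frac{\beta(p+\sigma^2)}p\Big)=\beta U_\ell+o_P(1).$$
Since $Q=(U_1-U_0)/2$, the rule $f^*$ compares $Q/\sigma+o_P(1)$ with a deterministic threshold. By Lemma 8(a), its error under $\Pi$ is at least $\mathcal E(D)-o(1)$. Lemma 7 gives $\mathcal R^*\ge\mathcal E(D)-o(1)$. Letting $D$ decrease to $\lim\Delta^2/\sigma$ finishes the proof. ∎

## 6 Conclusion and Discussion

For Gaussian classes with unequal covariances, we have computed what majority data are worth to the best possible classifier. With only a divergence guarantee, the minority sample must exceed the dimension, and surplus majority points gain less than a factor $\sqrt2$. With a specified profile, they can take the error from the level of guessing to zero. Rescaled QDA and class-specific regularization, first proposed as corrections to the plug-in rule, give minimax rules after calibration and the addition of at most two simple scores.

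The results are asymptotic, and we report no experiments. Theorem 2 leaves out $|n_0-p|=O(1)$ and $n_0\gtrsim p^2$. Theorem 3 leaves out $\gamma=1$, and Theorem 4 leaves out $\gamma_0\ge1+\lambda$. We also do not determine how much an unlabeled test sample of size comparable to $p$ would help.

## Appendix A. Lemmas for the Proportional Regime

In this appendix the data have mean zero and $S_\ell\sim\mathcal W_p(n_\ell,\Sigma_\ell)$. Centering costs one degree of freedom. Adjusting the weights for this changes the quadratic scores used below by $O_P(1)$, which is negligible at scale $\sqrt p$.

### A.1 Resolvent Estimates

The first lemma is a deterministic equivalent of standard type. We prove it with the precision we need.

**Lemma 9.** *Let $\Sigma_0=\Sigma_1=\Sigma\preceq I$. Fix $u_0,u_1,\kappa\ge0$ with $u_0+u_1>0$, and put*
$$\bar G=((u_0+u_1)\Sigma+\kappa I)^{-1},\qquad\tau_\ell=\frac{u_\ell}{n_\ell-u_\ell\operatorname{tr}\Sigma\bar G},$$
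$$G=(\tau_0S_0+\tau_1S_1+\kappa I)^{-1},\qquad w_\ell=\tau_\ell(n_\ell-\tau_\ell\operatorname{tr}S_\ell G).$$
*Assume the denominators of the $\tau_\ell$ are at least $cp$. Assume either $\kappa>0$, or $\Sigma=I$, $u_0u_1>0$ and $\gamma<1$. Then $w_\ell\to u_\ell$ in probability, and for deterministic $A$ of bounded norm,*
$$\operatorname{tr}AG=\operatorname{tr}A\bar G+O_P(1).$$
*If primes denote a second such choice and $\phi=\operatorname{tr}\Sigma\bar G\Sigma\bar G'$, then*
$$\Big(1-\phi\sum_\ell\frac{u_\ell u'_\ell}{n_\ell}\Big)\operatorname{tr}\Sigma G\Sigma G'=\phi+o_P(p).$$

*Proof.* Index all training points by $i$, with weights $\tau_i$. Let $G_i$ be $G$ with $x_i$ removed. All moments of $\|G\|$ and $\|G_i\|$ are bounded, by Lemma 5(b) when $\kappa=0$.

The squared gradient of $\operatorname{tr}AG$ in the underlying standard Gaussians is at most $C\|G\|^2\max_i\tau_i\operatorname{tr}G$. So $\operatorname{Var}(\operatorname{tr}AG)=O(1)$ by the Poincaré inequality. Also $|\operatorname{tr}A(G-G_i)|\le\|A\|\|G_i\|$. The Sherman–Morrison formula gives
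$$\operatorname{tr}A=\kappa\operatorname{tr}AG+\sum_i\frac{\tau_i\,x_i^\top G_iAx_i}{1+\tau_i\,x_i^\top G_ix_i}.\tag{7}$$

Put $\xi=\mathbb E\operatorname{tr}\Sigma G=O(p)$. The form $x_i^\top G_iAx_i$ has mean $\mathbb E\operatorname{tr}A\Sigma G+O(1)$ and variance $O(p)$. The reciprocal of the denominator has mean $(1+\tau_i\xi)^{-1}+O(1/p)$ and variance $O(1/p)$. Let $w(\xi)=\sum_\ell n_\ell\tau_\ell/(1+\tau_\ell\xi)$, which is of order one. Taking expectations in (7), with $A(w(\xi)\Sigma+\kappa I)^{-1}$ in place of $A$, gives
$$\mathbb E\operatorname{tr}AG=\operatorname{tr}A(w(\xi)\Sigma+\kappa I)^{-1}+O(1).$$
In particular,
$$\xi w(\xi)=\operatorname{tr}\big[w(\xi)\Sigma(w(\xi)\Sigma+\kappa I)^{-1}\big]+O(1).$$
On the range $\xi=O(p)$, the left side has derivative at least $c$, and the trace is nonincreasing. The two are equal at $\operatorname{tr}\Sigma\bar G$. Hence $\xi=\operatorname{tr}\Sigma\bar G+O(1)$ and $w(\xi)=u_0+u_1+O(1/p)$. This proves the formula for $\operatorname{tr}AG$. The limit of $w_\ell$ follows because it is the sum of $\tau_\ell/(1+\tau_\ell x_i^\top G_ix_i)$ over class $\ell$.

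Finally, apply (7) with $A=\Sigma G'\Sigma\bar G$, and substitute
$$G'=G'_i-\frac{\tau'_i\,G'_ix_ix_i^\top G'_i}{1+\tau'_i\,x_i^\top G'_ix_i}.$$
Each quadratic form can now be replaced by the corresponding trace, with error $O(\sqrt p)$ in every $L^q$. Since $\tau_\ell/(1+\tau_\ell\xi)=(u_\ell+o(1))/n_\ell$, we get
$$\phi=\operatorname{tr}\big[G\Sigma G'\Sigma\bar G((u_0+u_1)\Sigma+\kappa I)\big]-\sum_\ell\frac{u_\ell u'_\ell}{n_\ell}\,\phi\operatorname{tr}\Sigma G\Sigma G'+o_P(p).$$
This is the last claim. ∎

For $u,v\in\mathbb R^2$, put $\langle u,v\rangle=\gamma_0u_0v_0+\gamma_1u_1v_1$ and $K(u,v)=1/(1-\langle u,v\rangle)$. A *type* is a vector $u$ with $\gamma_0u_0<1$, $\gamma_1u_1<1$ and $\langle u,u\rangle<1$, of one of two kinds:

- a *pooling type* $u=(s,1-s)$, where $s\in\mathbb R$;
- a *ridge type* $u=(\omega,0)$ or $(0,\omega)$, where $0<\omega<1$.

Pooling types exist exactly when $\gamma<1$. They form an open interval of values of $s$ containing $\alpha$, and they satisfy
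$$1-\langle(s,1-s),(s',1-s')\rangle=(1-\gamma)\big(1-(s-\alpha)(s'-\alpha)/\rho^2\big).\tag{8}$$
For a type $u$, put
$$\tau_\ell(u)=\frac{u_\ell}{n_\ell-pu_\ell},\qquad\kappa_u=1-u_0-u_1,\qquad M_u=\sum_\ell\tau_\ell(u)S_\ell+\kappa_uI,\qquad G_u=M_u^{-1}.$$
Define $w_\ell(u)$ as in Lemma 9. One of the weights may be negative.

**Lemma 10.** *Let $\Sigma_\ell=\operatorname{diag}(\Sigma'_\ell,\Sigma''_\ell)$. Suppose the first block has size $r=o(p)$ and bounded norm, and $\|\Sigma''_\ell-I\|\to0$. Let $u,v$ be types of the same kind. Suppose that*
$$\bar M_u:=u_0\Sigma'_0+u_1\Sigma'_1+\kappa_uI\succeq cI,$$
*and likewise for $v$. Then $c'I\preceq M_u\preceq CI$ with high probability. In probability,*
$$\frac{\operatorname{tr}G_u}p\to1,\qquad\frac{\operatorname{tr}G_uG_v}p\to K(u,v),\qquad w_\ell(u)\to u_\ell.\tag{9}$$
*The top left $r\times r$ block of $G_u$ is $\bar M_u^{-1}+o_P(1)$ in operator norm.*

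*Proof.* **Step 1: $r=0$ and $\Sigma_\ell=I$.** The upper bound on $M_u$ is clear. If $u_0,u_1\ge0$, the lower bound follows from $\kappa_u>0$ or from Lemma 5(b).

Let $u=(1+t,-t)$ with $t>0$, so that $\gamma_0<1$. The other sign pattern is symmetric. The largest eigenvalue of $(S_0/n_0)^{-1}(S_1/n_1)$ converges to
$$z_+=\Big(\frac{1+\sqrt{\gamma_0+\gamma_1-\gamma_0\gamma_1}}{1-\gamma_0}\Big)^2$$
(Wachter, 1980; Bai and Silverstein, 1998). It suffices to show that
$$z:=\lim\frac{n_0\tau_0}{n_1|\tau_1|}=\frac{(1+t)(1+\gamma_1t)}{t(1-\gamma_0-\gamma_0t)}>z_+.$$
With $Y=\gamma_1+\gamma_0z$, this is equivalent to $z>(1+\sqrt Y)^2$. Direct substitution gives
$$z=1+Y+Yt+\frac1t,\qquad1-Yt^2=\frac{1-\langle u,u\rangle}{1-\gamma_0u_0}>0.$$
So $Yt+1/t>2\sqrt Y$, as required.

Lemma 9 gives (9) for ridge types, and for pooling types near $\alpha$. Take any compact interval of pooling types containing a neighborhood of $\alpha$. With high probability, the left sides of (9) are analytic and uniformly bounded on a fixed complex neighborhood of that interval. This follows from the bounds just proved, since $M_u$ is Lipschitz in $s$. Vitali's theorem, applied in each variable along almost surely convergent subsequences, extends (9) to all pooling types.

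**Step 2: the general case.** Write the data matrix as $[X',X'']$, and let $T$ be the diagonal matrix of row weights $\tau_\ell(u)$. Step 1 applies to $G''=(X''^\top TX''+\kappa_uI)^{-1}$, because its conclusions are stable under perturbations of norm $o_P(1)$. The Schur complement of this block in $M_u$ is
$$\kappa_uI+X'^\top\Gamma X',\qquad\Gamma=T-TX''G''X''^\top T.$$
The matrix $\Gamma$ is independent of $X'$ and has norm $O_P(1/p)$. By Step 1, the trace of its class $\ell$ diagonal block tends to $u_\ell$. Lemma 5(c), applied to its four blocks, shows that the Schur complement is $\bar M_u+o_P(1)$.

Block inversion now gives the bounds on $M_u$ and the last claim. The difference $G_u-\operatorname{diag}(0,G'')$ has bounded norm and rank at most $r$. So (9) carries over. ∎

### A.2 Least Favorable Priors

**Lemma 11.** *Take finitely many types $u$ of one kind, with weights $b_u>0$. Put $\delta_u=\gamma_1u_1-\gamma_0u_0$ and suppose*
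$$D^2:=\frac12\sum_{u,v}b_ub_v\delta_u\delta_vK(u,v)>0.$$
*List the types as $u^1,\dots,u^r$, with $u$ repeated $r_u=\lfloor b_u\sqrt p\rfloor$ times. For any sequence of classifiers, there are problems with zero means and $\liminf\mathcal R\ge\mathcal E(D)$ such that, in some orthonormal basis,*
$$\Sigma_\ell=\operatorname{diag}(\Sigma'_\ell,I_{p-r}),\qquad\big\|\Sigma'_\ell-\operatorname{diag}_j(1-\gamma_\ell u^j_\ell)\big\|\to0.\tag{10}$$
*For ridge types, these problems also satisfy $\Sigma_\ell\preceq I$.*

*Proof.* **The prior.** Fix a small $\epsilon>0$. For $\eta\in\mathbb R^{p\times r}$ with columns $\eta_j$, put
$$T_\ell=\operatorname{diag}_j(\tau_\ell(u^j)),\qquad\Omega_\ell=I+\eta T_\ell\eta^\top,\qquad H=\eta^\top\eta/p.$$
Let $\mathcal B=\{\|H-I\|\le\epsilon\}$. On the span of $\eta$, in the orthonormal basis $\eta(pH)^{-1/2}$, we have $\Omega_\ell=I+pH^{1/2}T_\ell H^{1/2}$. Also $1+p\tau_\ell(u)\to1/(1-\gamma_\ell u_\ell)>0$. So on $\mathcal B$, for large $p$, we have $\Omega_\ell\succ0$, and (10) holds with error $O(\epsilon)$. For ridge types $\Omega_\ell\succeq I$.

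Let $\Pi$ have density proportional to
$$\mathbf 1_{\mathcal B}\ \prod_\ell\det\Omega_\ell^{-n_\ell/2}\ \exp\Big(-\frac12\sum_j\kappa_{u^j}\|\eta_j\|^2\Big).$$
Let $\Pi_y$ be $\Pi$ reweighted by $F=\det\Omega_y^{-1/2}$.

**The priors are close.** We have $\det\Omega_\ell=\det(I+pT_\ell H)$. The gradient of its logarithm in $H$ is
$$N_\ell=(I+pT_\ell H)^{-1}pT_\ell=\operatorname{diag}_j(\gamma_\ell u^j_\ell)+O(\epsilon).$$
The change of variables from $\eta$ to $H$ contributes the factor $\det H^{(p-r-1)/2}$. So the negative log density of $H$ has, in a symmetric direction $Y$, the second derivative
$$\frac{p-r-1}2\operatorname{tr}(H^{-1}Y)^2-\sum_\ell\frac{n_\ell}2\operatorname{tr}(N_\ell Y)^2=\frac p2\Big[\sum_{i,j}Y_{ij}^2\big(1-\langle u^i,u^j\rangle\big)+O(\epsilon)\|Y\|_F^2\Big].$$
By Cauchy–Schwarz, $1-\langle u^i,u^j\rangle\ge c$. For small $\epsilon$, the second derivative is therefore at least $cp\|Y\|_F^2$ on the convex set $\{\|H-I\|\le\epsilon\}$. The inequality of Brascamp and Lieb (1976) gives
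$$\operatorname{Var}F\le\frac{\mathbb E\|\nabla F\|_F^2}{cp}\le\frac{Cr}p\,\mathbb EF^2.$$
Hence $\mathrm{TV}(\Pi,\Pi_y)\to0$, and Lemma 7 applies.

**The likelihood ratio.** The determinants cancel as in Section 5. With $M_u^y=M_u+\tau_y(u)xx^\top$,
$$d\mathbb M_y\propto\exp\Big(-\tfrac12\operatorname{tr}(S_0+S_1+xx^\top)\Big)\int_{\mathcal B}\exp\Big(-\frac12\sum_j\eta_j^\top M^y_{u^j}\eta_j\Big)d\eta.$$
Generate the data from any parameter in $\mathcal B$, with either test class. Lemma 10 applies uniformly, because
$$\bar M_u=\operatorname{diag}_j(1-\langle u,u^j\rangle)+O(\epsilon).$$
Thus $q_u:=x^\top G_ux=p+o_P(p)$. It follows that, with high probability, $M^y_u\succ0$ and its inverse has bounded norm and trace $p+o(p)$.

The integral is then a constant times $\prod_j\det(M^y_{u^j})^{-1/2}$, times the probability of $\mathcal B$ under independent draws $\eta_j\sim\mathcal N(0,(M^y_{u^j})^{-1})$. By Lemma 5(c), applied to each pair of types, this probability tends to one. Therefore
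$$\ln\frac{d\mathbb M_0}{d\mathbb M_1}=\mathrm{const}+\sum_u\frac{r_u}2\ln\frac{1+\tau_1(u)q_u}{1+\tau_0(u)q_u}+o_P(1).$$
Since $r=O(\sqrt p)$, we have $q_u-\operatorname{tr}G_u=O_P(\sqrt p)$. Expand each logarithm at $\operatorname{tr}G_u$. Its derivative there is $(\delta_u+o_P(1))/p$, and the total second order term is $O_P(r/p)$. So $f^*$ compares
$$\Lambda+o_P(1),\qquad\Lambda=\frac1{2\sqrt p}\sum_ub_u\delta_u(q_u-\operatorname{tr}G_u),$$
with a threshold that depends only on the training data.

**The error.** Condition on the parameter and the training data. By (9) and Lemma 5(d), $\Lambda$ is asymptotically normal with variance $D^2$ under both classes. By the last claim of Lemma 10, the difference between its two means is
$$\frac1{2\sqrt p}\sum_ub_u\delta_u\operatorname{tr}\big[(\Sigma'_0-\Sigma'_1)\bar M_u^{-1}\big]+o_P(1)=D^2+O(\epsilon)+o_P(1).$$
Every threshold therefore has conditional error at least $\mathcal E(D+C\epsilon)-o_P(1)$. By Lemma 7, each classifier has error at least $\mathcal E(D+C\epsilon)-o(1)$ at some point of $\mathcal B$. Now let $\epsilon\to0$ slowly with $p$. ∎

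## Appendix B. Proof of Theorem 3

Let $\bar\Sigma=\alpha\Sigma_0+(1-\alpha)\Sigma_1$ and $E=\bar\Sigma^{-1/2}(\Sigma_0-\Sigma_1)\bar\Sigma^{-1/2}$. The eigenvalues $e_j$ of $E$ lie in $\mathcal I=[-1/(1-\alpha),1/\alpha]$. Put $a_p=p^{-1/2}\sum_je_j$, and let $\nu_p$ give mass $e_j^2/\sqrt p$ to each $e_j$. Then
$$\psi_p(s)=\frac1{\sqrt p}\sum_j\frac{e_j}{1+(s-\alpha)e_j}=a_p-(s-\alpha)\int\frac{\nu_p(de)}{1+(s-\alpha)e}.$$
For $s\in(0,1)$, the denominator is bounded above and away from zero on $\mathcal I$. This transform determines the moments of the measure. So having a profile is equivalent to $a_p\to a$ and $\nu_p\to\nu$ weakly, for a finite measure $\nu$ on $\mathcal I$. In that case $\psi$ is analytic, $\psi_p\to\psi$ locally uniformly, and $\|E\|_F^2=O(\sqrt p)$. For $\gamma<1$,
$$D(\psi)^2=\frac{1-\gamma}2\Big[a^2+\sum_{j\ge0}\rho^{2j+2}\Big(\int e^j\,d\nu\Big)^2\Big].\tag{11}$$

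### B.1 Upper Bound

For $\gamma>1$, a constant rule suffices. Let $\gamma<1$. The classifier is affine invariant, so we may assume that $E$ is diagonal and
$$\Sigma_0=I+(1-\alpha)E,\qquad\Sigma_1=I-\alpha E.$$
At most $O(p^{3/4})$ entries satisfy $|e_j|>p^{-1/8}$. Taking these as the first block, Lemma 10 applies to every pooling type with $s\in(0,1)$. For such a type $G_u=G_s$.

Suppose $\|d\|\to\infty$. By Lemma 10, $(S_0+S_1)/p$ has spectrum in $[c,C]$ with high probability. Also $\|\hat\mu_0-\hat\mu_1-d\|=O_P(1)$. Conditionally on the training data, the ratio of the mean difference of the LDA score to its standard deviation therefore diverges. Its error tends to zero.

We may now assume $\|d\|=O(1)$. The means then contribute $O_P(1)$ to each $q_s$. Apart from that, the two conditional means of $q_s$ differ by $\operatorname{tr}EG_s$.

The columns $X_j$ of the data matrix $X$ are independent. Let $T$ be the diagonal matrix of row weights. Let $P$ project onto the column span of $T^{1/2}X$, and let $P_j$ project onto the span without column $j$. Then
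$$1/(G_s)_{jj}=X_j^\top T^{1/2}(I-P_j)T^{1/2}X_j.$$
The class $\ell$ block of $T^{1/2}(I-P)T^{1/2}$ has trace $w_\ell$. Replacing $P$ by $P_j$ changes this trace by $O(1/p)$. Put $w=w_0+w_1$ and $\hat s=w_0/w$. By Lemma 5(c), with high probability and simultaneously for all $j$,
$$1/(G_s)_{jj}=w\big(1+(\hat s-\alpha)e_j\big)+O\big(\sqrt{\ln p/p}\big).$$
By (9), $w\to1$ and $\hat s\to s$. Hence
$$\operatorname{tr}EG_s=\frac{\sqrt p}w\,\psi_p(\hat s)+O_P\big(\sqrt{\ln p}\,\|E\|_F\big)=\sqrt p\,\big(\psi(s)+o_P(1)\big).$$

By (9) and Lemma 5(d), a fixed combination $p^{-1/2}\sum_sc_sq_s$ is conditionally asymptotically normal. Its mean difference is $\sum_sc_s\psi(s)$. Its variance under both classes is $2\sum_{s,s'}c_sc_{s'}K(s,s')$, where (8) gives
$$K(s,s')=\frac1{1-\gamma}\sum_{j\ge0}\rho^{-2j}(s-\alpha)^j(s'-\alpha)^j.$$

Write $F_{[j]}=F^{(j)}(\alpha)/j!$ and $V_N=\sum_{j\le N}\rho^{2j}\psi_{[j]}^2$. Divided differences at rational points near $\alpha$ approximate the functional $F\mapsto\sum_{j\le N}\rho^{2j}\psi_{[j]}F_{[j]}$. So some rational combination has mean difference arbitrarily close to $V_N$ and variance arbitrarily close to $2V_N/(1-\gamma)$. That combination belongs to the list for all large $p$. Therefore
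$$\limsup\mathcal R(\hat f,\vartheta_p)\le\mathcal E\big(\sqrt{(1-\gamma)V_N/2}\big).$$
Letting $N\to\infty$ proves (i).

### B.2 Lower Bound

Call a profile *atomic* if it is produced by $\lfloor b_i\sqrt p\rfloor$ eigenvalues of $E$ at each of finitely many nonzero interior points $e_i$ of $\mathcal I$, with the other eigenvalues zero. By a diagonal argument, it suffices to treat atomic profiles whose pairs $(a,\nu)$ converge to the given pair, with $\limsup D\le D(\psi)$.

**• Case 1: $\gamma<1$.** We may assume $D(\psi)<\infty$. The even moments in (11) then force $\nu$ to be supported in $[-1/\rho,1/\rho]$.

First push $\nu$ forward by $e\mapsto te$, with $t<1$ close to one. This does not increase (11). It moves the support into the interior of $\mathcal I\cap[-1/\rho,1/\rho]$. For measures supported in a fixed compact subset of that interior, (11) is weakly continuous.

Next approximate the measure by finitely many masses $b_ie_i^2>0$ at nonzero points. To restore $a$, add a point $e_*=\pm\epsilon$ with $b_*e_*=a-\sum_ib_ie_i$. Its mass $b_*e_*^2$ tends to zero with $\epsilon$. This gives the required atomic profiles, with $\rho|e_i|<1$ and $D>0$.

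To each atom $e$, assign $u=(s,1-s)$ with $s=\alpha-\rho^2e$. Then
$$1-\gamma_0u_0=(1-\gamma)(1+(1-\alpha)e),\qquad1-\gamma_1u_1=(1-\gamma)(1-\alpha e),$$
$$\delta_u=(1-\gamma)e,\qquad1-\langle u,u'\rangle=(1-\gamma)(1-\rho^2ee').$$
So $u$ is a pooling type, and the problems in (10) have the given atomic profile. Lemma 11 gives the lower bound with
$$D^2=\frac{1-\gamma}2\sum_{i,i'}\frac{b_ib_{i'}e_ie_{i'}}{1-\rho^2e_ie_{i'}}.$$
This equals (11) for that profile.

**• Case 2: $\gamma>1$.** The same approximation, without the constraint involving $\rho$, reduces the claim to an atomic profile. Realize it with zero means and $\Sigma_\ell=\operatorname{diag}(\Sigma'_\ell,I_{p-r})$, where $r=O(\sqrt p)$. Multiply the first $r$ coordinates by $\epsilon$, and apply a Haar orthogonal matrix. Neither operation changes $\psi_p$.

The law of the $n+1$ training and test points is now determined by the law of their Gram matrix $\epsilon^2X'X'^\top+ZZ^\top$. The term $ZZ^\top\sim\mathcal W_{n+1}(p-r,I)$ is independent of $X'$. It has a density, because $p-r\ge n+1$ for large $p$. For fixed $p$ and $\epsilon\to0$, the Gram matrix therefore converges in total variation to the same law under both test classes. Choosing $\epsilon=\epsilon_p$ small enough makes the Bayes risk tend to $\min(\pi_0,\pi_1)$. ∎

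## Appendix C. Proof of Theorem 4

Put $\omega=1/(1+\lambda)$ and
$$\bar\sigma^2=\lim\frac{\sigma(p_\lambda)^2}p=\frac{\omega^4}2\sum_\ell\frac{\gamma_\ell}{1-\gamma_\ell\omega^2}.$$

**Upper bound.** If $\|d\|\to\infty$, the score $(\hat\mu_0-\hat\mu_1)^\top x$ has vanishing error, as in Appendix B.1. Assume $\|d\|=O(1)$. The means then contribute $O_P(1)$ to the quadratic scores and $O(1)$ to $J_\lambda$.

Let $\bar G_\ell=(\Sigma_\ell+\lambda I)^{-1}$. Choose $j_\ell$ as the integer part of $n_\ell-\operatorname{tr}\Sigma_\ell\bar G_\ell$. This quantity is at least $n_\ell-p\omega\ge cp$. Put $G_\ell=(S_\ell/j_\ell+\lambda I)^{-1}$. The rounding changes $G_\ell$ by $O_P(1/p)$ in norm, so Lemma 9 applies to each class separately. The conditional mean difference of $Q_{j_0,j_1}$ is
$$\tfrac12\operatorname{tr}[(G_1-G_0)(\Sigma_0-\Sigma_1)]+O_P(1)=J_\lambda+O_P(1).$$
Its conditional variance is $O_P(p)$. So the error vanishes if $J_\lambda/\sqrt p\to\infty$.

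Otherwise $\|\Sigma_0-\Sigma_1\|_F^2\le2(1+\lambda)^2J_\lambda=o(p)$. The two covariances are then interchangeable in traces of bounded products, up to $o(p)$. Put $\phi=\operatorname{tr}(\Sigma_0\bar G_0)^2\le p_\lambda$. Lemma 9 and the independence of $G_0$ and $G_1$ give
$$\operatorname{tr}(G_\ell\Sigma_y)^2=\frac\phi{1-\phi/n_\ell}+o_P(p),\qquad\operatorname{tr}G_0\Sigma_yG_1\Sigma_y=\phi+o_P(p).$$
The conditional variance is therefore
$$\tfrac12\operatorname{tr}\big((G_1-G_0)\Sigma_y\big)^2+o_P(p)=\sigma(\phi)^2+o_P(p)\le\sigma(p_\lambda)^2+o_P(p).$$
By Lemma 5(d), the best threshold has error at most $\mathcal E(J_\lambda/\sigma(p_\lambda))+o_P(1)$.

**Lower bound.** Since $\gamma_\ell\omega<1$, both $(\omega,0)$ and $(0,\omega)$ are ridge types. Apply Lemma 11 with weights $b/\gamma_0$ and $b/\gamma_1$. It gives
$$D^2=\frac{b^2\omega^2}2\Big(\frac1{1-\gamma_0\omega^2}+\frac1{1-\gamma_1\omega^2}-2\Big)=b^2\bar\sigma^2.$$
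By (10), the resulting problems satisfy
$$\frac{J_\lambda}{\sqrt p}\to\sum_\ell\frac b{\gamma_\ell}\cdot\frac{(\gamma_\ell\omega)^2}{2(1+\lambda)(1+\lambda-\gamma_\ell\omega)}=b\bar\sigma^2.$$
Thus $J_\lambda/\sigma(p_\lambda)\to D$. These problems eventually belong to the parameter set whenever $D>\lim\Delta^2/\sigma(p_\lambda)$. Letting $D$ decrease to that limit finishes the proof. ∎
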